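# Certification of transcendental inequalities with unlimited quadratic cuts: the exact order of the relaxation gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inequality involving a transcendental function can be certified by enclosing the graph of that function between tangent parabolas and solving a semidefinite relaxation. We ask what the relaxation of order $k$ proves when all these parabolas are available. For an objective with one such function and a nondegenerate minimizer, the answer depends on a curvature threshold. On one side of it, finitely many cuts and a finite order give the exact minimum. On the other side, the lower parabolas leave a gap of exact order $k^{-2}$. The upper parabolas are logically useless for a lower bound, and for an algebraic function they leave this rate unchanged. For $\arctan$, $\exp$ and $\log$ they improve it, to exactly $\log\log k/(k^2\log k)$.

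## I. INTRODUCTION

*Quadratic cuts and semidefinite relaxations.* Let $K\subset\mathbb R^d$ be a compact semialgebraic set, let $p,u$ be polynomials, and let $\varphi$ be an analytic function of one variable. We are interested in certified lower bounds for

$$f^*:=\min_{x\in K}f(x),\qquad f:=p+\varphi(u).\tag{I.1}$$

Allamigeon, Gaubert, Magron and Werner [1], [2] bound $\varphi$ from below and from above by parabolas tangent to it at finitely many control points. They then apply Lasserre's relaxations [3]. They interpret the parabolas as quadratic cuts around the graph of $\varphi$.

We take this interpretation literally: a single variable $z$ stands for $\varphi(u)$, and each parabola gives an inequality between $z$ and $u$. The Flyspeck inequalities of [1, Table I] take the form (I.1) once their square roots and quotients are lifted.

*Motivations.* The method has two parameters, the control points and the relaxation order $k$. Their joint tuning is left open in [1]. An additional cut costs one matrix inequality, whereas a higher order enlarges every matrix. This suggests the following question:

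> If cuts cost nothing, how much can be proved at order $k$?

**Example I.1.** Let $f(x)=\arctan x-x+x^2/4$ on $K=[-1,1]$. Since $f'(x)=x(1-x)^2/(2+2x^2)$, we have $f^*=f(0)=0$. Which order is needed to deduce $f\geq-\varepsilon$ from the cuts?

Each parameter has been studied separately. With $N$ control points the approximation error is of order $N^{-2}$ [4]. For a fixed nondegenerate polynomial problem the hierarchy converges finitely [5], although the order of exactness can be unbounded along a family of problems [6]. Stengle's example has a gap of order $k^{-2}$, caused by a degenerate constraint [7], [8]. The recent general degree bounds of [9], [10] concern a fixed finite list of constraints, on which their constants depend. None of these results gives an estimate that is uniform in the set of cuts.

*Contribution.* Theorem III.1 answers the question up to constant factors, except on the curvature threshold itself. It shows that a Lasserre relaxation can converge faster because a function is transcendental.

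The mechanism is as follows. On the graph of $\arctan$, a bounded polynomial of degree $D$ in $(u,z)$ can have slope of order $D^2$. On an algebraic arc its slope is $O(D)$. Once the upper cuts confine $(u,z)$ to a thin neighbourhood of the graph, such a polynomial selects the right lower cut more precisely. Conversely, the relaxation cannot exclude an algebraic arc lying very close to the graph. Hermite–Padé approximation provides such arcs, with exactly the degree needed for a matching bound.

Several ingredients are classical:

- The rate $k^{-2}$ parallels Korovkin's saturation theorem for positive polynomial operators [11].
- Jackson kernels were used for positivity certificates in [12], and polynomial partitions of unity for minimizing a maximum in [13].
- The relation between algebraicity and Bernstein inequalities is studied in [14], [15], and the case of exponential curves in [16], [17]. The scale $e^{D^2\log D}$ appears in [17].
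- The integrals of Section V-C go back to Hermite and Mahler [18].

The size estimate in [1, Section III-B] allots a lifting variable to each control point, as when a maximum is lifted following [19]. That is a different and larger relaxation, and our lower bounds do not apply to it.

Section II sets up the relaxations and Section III states the result. Section IV constructs the certificates, and Section V shows that they are optimal.

## II. NOTATION AND PRELIMINARY RESULTS

The letters $c,C$ denote positive constants that depend only on the problem and may change from line to line. We write $a\asymp b$ for $cb\leq a\leq Cb$.

### A. Relaxations with All the Cuts

Let $K=\{g_i\geq0,\ h_i=0\}$, where one of the $g_i$ defines a ball. Let $I=[\alpha,\beta]$ contain $u(K)$ in its interior. We assume that $\varphi$ is analytic near $I$ and fix $M>\max_I|\varphi|$. For $a\in I$, put

$$\operatorname{par}^\pm_a(t):=\varphi(a)+\varphi'(a)(t-a)\pm\tfrac12\gamma^\pm(a)(t-a)^2 .$$

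Here $\gamma^\pm$ are continuous functions such that

$$c(t-a)^2\leq\pm\big(\operatorname{par}_a^\pm(t)-\varphi(t)\big)\leq C(t-a)^2\qquad(a,t\in I).\tag{II.1}$$

Any constant $\gamma^\pm>\max_I|\varphi''|$ qualifies.

The *lower cuts* are the polynomials $z-\operatorname{par}^-_a(u)$, and the *upper cuts* are $\operatorname{par}^+_a(u)-z$, for all $a\in I$. The *basic generators* are $1$, $g_i$, $\pm h_i$, $(u-\alpha)(\beta-u)$ and $M^2-z^2$.

Let $Q_k^-$ consist of the finite sums of terms $\sigma g$ of degree at most $2k$, where $\sigma$ is a sum of squares (SOS) in $(x,z)$ and $g$ is a basic generator or a lower cut. Define $Q_k^\pm$ by allowing the upper cuts as well. The relaxation gaps are

$$\Delta_k^-:=f^*-\sup\{\lambda:p+z-\lambda\in Q^-_k\},\qquad \Delta_k^\pm:=f^*-\sup\{\lambda:p+z-\lambda\in Q^\pm_k\}.$$

Thus $0\leq\Delta_k^\pm\leq\Delta_k^-$. Both gaps already account for the best choice of any number of control points.

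### B. Nondegenerate Minimizers

A minimizer is *nondegenerate* if:

- the gradients of the active constraints are linearly independent;
- the multipliers of the active inequalities are positive;
- the Hessian $H$ of the Lagrangian is positive definite on the space $\mathcal T$ orthogonal to these gradients.

**Theorem II.1** (Nie [5, Theorem 1.1]). *If a polynomial optimization problem has an archimedean quadratic module and all its global minimizers are nondegenerate, then its SOS relaxation of some finite order has value equal to the minimum.*

We assume throughout that (I.1) has a unique minimizer $x^*$, and that it is nondegenerate. Put $u^*=u(x^*)$ and

$$\kappa:=\inf\{\xi^TH\xi:\ \xi\in\mathcal T,\ \nabla u(x^*)\cdot\xi=1\}\in(0,\infty],\qquad \chi:=\varphi''(u^*)+\gamma^-(u^*).$$

The number $\kappa$ is the curvature of the problem with respect to $u$. The number $\chi$ is the curvature lost when $\varphi$ is replaced by $\operatorname{par}^-_{u^*}$.

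**Lemma II.2.** *There are $\theta>0$, an order $k_0$ and a polynomial $q_0$ such that $q_0(t)\leq\varphi(t)-\theta(t-u^*)^2$ on $I$, and $p+q_0(u)-f^*+\varepsilon\in Q^-_{k_0}$ for all $\varepsilon>0$.*

*Proof.* Choose a polynomial $q_0$ tangent to $\varphi$ at $u^*$ with $2\theta\leq\varphi''-q_0''\leq6\theta$ on $I$. Then
$$\theta(t-u^*)^2\leq\varphi(t)-q_0(t)\leq3\theta(t-u^*)^2 .$$
Nondegeneracy, uniqueness and compactness give $f-f^*\geq c|x-x^*|^2$ on $K$. Hence, for small $\theta$, the polynomial $p+q_0(u)$ has minimum $f^*$, attained only at $x^*$. The multipliers are unchanged and the Hessian changes by $O(\theta)$, so Theorem II.1 applies. ∎

### C. Elementary Tools

Regard $u$ as an indeterminate. Let $\mathcal C_k^-,\mathcal C_k^\pm\subset\mathbb R[u,z]$ be defined like $Q_k^-,Q_k^\pm$, without the $g_i$ and $h_i$. Substituting $u=u(x)$ maps $\mathcal C_k$ into $Q_{Ck}$. By the Markov–Lukács theorem, every polynomial in $u$ of degree at most $2k$ that is nonnegative on $I$ lies in $\mathcal C_k^-$. We use this without further mention.

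Put $R=\max(1,|\alpha|,|\beta|,M)$. For a polynomial $G=\sum G_\nu X^\nu$, let $\|G\|=\sum|G_\nu|R^{|\nu|}$.

**Lemma II.3.** *If the polynomials $X_i$ have degree at most $e$ and $R^2-X_i^2\in\mathcal C_e^-$, then $\|G\|^2-G(X)^2\in\mathcal C^-_{e\deg G}$.*

*Proof.* Write $G(X)=\sum c_\mu\mu$, where $\mu$ runs over the monomials in $X/R$. Each $1-\mu^2$ lies in the cone, by the identity $1-\mu_1^2\mu_2^2=(1-\mu_1^2)+\mu_1^2(1-\mu_2^2)$. Moreover $\|G\|\sum|c_\mu|\mu^2-G(X)^2$ is SOS by Lagrange's identity. ∎

We also use the Jackson polynomial $J_n(t)=n^{-3}(T_{2n+1}(t)/t)^4$, where $T_{2n+1}$ is the Chebyshev polynomial. It is a square of degree $8n$. Since $|T_{2n+1}(t)|=|\sin((2n+1)\arcsin t)|$,

$$J_n(t)\leq C\min(n,\,n^{-3}t^{-4})\ \text{ on }[-1,1],\qquad J_n(t)\geq cn\ \text{ for }|t|\leq\tfrac1{3n}.\tag{II.2}$$

## III. THE RELAXATION GAP

**Theorem III.1.** *If $\kappa>\chi$, then a finite set of lower cuts and a finite order give the value $f^*$. If $\kappa<\chi$, then as $k\to\infty$:*

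1. *$\Delta_k^-\asymp k^{-2}$.*
2. *If $\varphi$ is algebraic, then $\Delta_k^\pm\asymp k^{-2}$.*
3. *If $\varphi$ is $\arctan$, $\exp$ or $\log$, then*
$$\Delta_k^\pm\asymp\frac{\log\log k}{k^2\log k}.$$
4. *For every analytic $\varphi$, $\Delta^\pm_k\geq c\,(k\log k)^{-2}$.*

*The same statements hold for Schmüdgen's relaxations, in which $g$ may be any product of generators and cuts.*

*Proof when $\kappa>\chi$.* The form $H-\chi\nabla u\nabla u^T$ is positive definite on $\mathcal T$. Hence $x^*$ is a nondegenerate strict local minimizer of $p+\operatorname{par}^-_{u^*}(u)$.

Take a sufficiently fine finite set of control points containing $u^*$. Near $x^*$ the cut at $u^*$ forces $p+z>f^*$ for $x\neq x^*$. Elsewhere the same follows from (II.1). So $(x^*,\varphi(u^*))$ is the only minimizer of the lifted problem. Exactly one cut is active there, with multiplier $1$, and the minimizer is nondegenerate. Theorem II.1 concludes. ∎

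The upper bounds in 1–3 are proved in Section IV, and all the lower bounds in Section V.

**Example III.2.** In Example I.1, take $I=[-2,2]$ and a constant $\gamma^\pm>\max|\arctan''|=3\sqrt3/8$. Then $\kappa=1/2<\chi$. The least order that certifies $f\geq-\varepsilon$ is

$$\asymp\varepsilon^{-1/2}\ \text{ with lower cuts},\qquad \asymp\Big(\frac{\log\log(1/\varepsilon)}{\varepsilon\log(1/\varepsilon)}\Big)^{1/2}\ \text{ with all cuts}.$$

## IV. CONSTRUCTION OF CERTIFICATES

Increasing $\gamma^\pm(a)$ adds a square to the corresponding cut. In this section we may therefore assume that $\gamma^\pm$ both equal a constant $\gamma>\max_I|\varphi''|$.

### A. Averaging the Lower Cuts

**Lemma IV.1.** *Let $j\geq M$ be an integer, and let $q$ be a polynomial of degree at most $j$ with $q\leq\varphi+j^{-2}$ on $I$. Then*
$$z-q(u)+Cj^{-2}\in\mathcal C^-_{Cj},$$
*where $C$ depends on $\varphi,I,\gamma$ but not on $M$.*

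*Proof.* Let $\ell=\beta-\alpha$, and let $\mathcal K(t)$ be the multiple of $J_j(t/2\ell)$ that has integral $1$ on $[-2\ell,2\ell]$. Take $j+1$ equally spaced control points in $I$. Partition $[\alpha-\ell,\beta+\ell]$ into intervals $I_a$ according to the nearest control point $a$, and set

$$\sigma_a(u)=\int_{I_a}\mathcal K(t-u)\,dt,\qquad S=\sum_a\sigma_a,\qquad \Pi=\sum_a\sigma_a\operatorname{par}_a^- .$$

Each $\sigma_a$ is nonnegative on $\mathbb R$, hence SOS. For $u\in I$ and $t\in I_a$ we have $|a-u|\leq2|t-u|+\ell/j$. Thus (II.1) and (II.2) give

$$0\leq1-S\leq Cj^{-3},\qquad|\Pi-\varphi|\leq Cj^{-2}\qquad\text{on }I.$$

With $b=Mj$, we have the identity

$$z-\Pi+\frac{b^2(1-S)^2+j^{-2}}2=\sum_a\sigma_a\,(z-\operatorname{par}^-_a)+\frac12\Big(\frac zb+b(1-S)\Big)^2+\frac{M^2-z^2}{2b^2}.$$

The right side lies in $\mathcal C^-_{Cj}$. Since $M\leq j$, we have $b^2(1-S)^2\leq Cj^{-2}$ on $I$. So $z-q+Cj^{-2}$ exceeds the left side by a polynomial in $u$, of degree at most $Cj$, that is nonnegative on $I$. ∎

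Taking $q=q_0$ and adding the certificate of Lemma II.2 gives $\Delta^\pm_k\leq\Delta_k^-\leq Ck^{-2}$. This uses only $O(k)$ equally spaced control points.

### B. Polynomials Oscillating along the Graph

**Lemma IV.2.** *Let $\varphi$ be $\arctan$, $\exp$ or $\log$. For every large integer $D$ there is $W\in\mathbb R[u,z]$ with $\deg W\leq CD$ and $\|W\|\leq D^{CD^2}$, such that $w(u):=W(u,\varphi(u))$ satisfies*
$$|w|\leq\tfrac12\ \text{ on }I,\qquad w(u^*)=0,\qquad w'(u^*)\geq cD^2.$$

*Proof.* Choose a coordinate $\zeta$ and a number $\omega$ as follows.

| $\varphi$ | $\zeta$ | $\omega$ | $e^{\omega\zeta}$ on the graph |
|---|---|---|---|
| $\exp$ | $u$ | $1$ | $z$ |
| $\log$ | $z$ | $1$ | $u$ |
| $\arctan$ | $z$ | $2i$ | $(1+iu)^2/(1+u^2)$ |

Along the graph, $d\zeta/du>0$ and $|\zeta|\leq\rho-1$ for some constant $\rho$.

Let $n=D^2$, and let $s_1,\dots,s_n$ list the nodes $\omega,2\omega,\dots,D\omega$, each $D$ times. Let $e_l(\zeta)$ be the divided difference of $s\mapsto e^{s\zeta}$ at $s_1,\dots,s_l$. With $\Omega=c_0n$, Newton's interpolant evaluated at $s=i\Omega$ is

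$$E(\zeta)=\sum_{l=1}^n(i\Omega-s_1)\cdots(i\Omega-s_{l-1})\,e_l(\zeta).$$

For large $D$ we have $|s_l|\leq\Omega$. If $c_0$ is small, the Hermite–Genocchi formula then gives, for complex $|\zeta|\leq\rho$,

$$|E(\zeta)-e^{i\Omega\zeta}|\leq\frac{(2\Omega\rho)^ne^{\Omega\rho}}{n!}\leq e^{-n}.\tag{IV.1}$$

Next, $e_l$ is the sum of the residues of $e^{s\zeta}/\prod_{\nu\leq l}(s-s_\nu)$. Computing them on circles of radius $1/2$ shows that $e_l$ is a polynomial in $(\zeta,e^{\omega\zeta})$, of degree at most $D$ in each variable, with coefficients of modulus at most $2^n$. So $E$ is such a polynomial, with coefficients at most $D^{CD^2}$.

Let $\zeta^*$ be the value of $\zeta$ at $u^*$. Using the table, regard $V=\operatorname{Im}(e^{-i\Omega\zeta^*}E)$ as a function of $(u,z)$. By (IV.1) and Cauchy's estimate, $V$ equals $\sin\Omega(\zeta-\zeta^*)$ on the graph up to $O(e^{-n})$ in the $C^1$ norm. For $\exp$ and $\log$, take $W=(V-V(u^*,\varphi(u^*)))/4$.

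For $\arctan$, this expression has the denominator $(1+u^2)^D$. As in Lemma II.2, choose a fixed polynomial $r_0$ with $0\leq r_0\leq1/(1+u^2)$ on $I$ and $r_0(u^*)=1/(1+u^{*2})$. Multiplying by $((1+u^2)r_0(u))^D$ clears the denominator and preserves all the required properties. ∎

### C. Refining the Bound with the Upper Cuts

**Proposition IV.3.** *If $\varphi$ is $\arctan$, $\exp$ or $\log$, then $\Delta_k^\pm\leq C\log\log k/(k^2\log k)$ for large $k$.*

*Proof.* For $W$ as in Lemma IV.2, write $W(u,z)-W(u,z')=(z-z')B(u,z,z')$. Fix $C_0$ so that $\Lambda:=D^{C_0D^2}$ bounds $\|W\|$ and $\|B\|$, and also $|w'|$ and $|w''|$ on $I$. Given a large integer $j$, take the largest $D$ with $\Lambda\leq j^{1/10}$. Then

$$D^2\asymp\log j/\log\log j .$$

Put $\varepsilon=(jD)^{-2}$, $N=w'(u^*)$ and $v=u-u^*$. We write $G\preceq G'$ when $G'-G\in\mathcal C^\pm_{Cj}$. This relation is preserved under multiplication by an SOS of degree $O(j)$. By Lemma II.2, it suffices to prove

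$$z\succeq q_0(u)-C\varepsilon.\tag{IV.2}$$

*Step 1: a neighbourhood of the graph.* Since $\varphi$ is analytic, there is a polynomial $q$ of degree $O(\log j)$ with $|q-\varphi|\leq j^{-3}$ on $I$. Let $Y=z-q(u)$. Lemma IV.1, applied to $(\varphi,z)$ and to $(-\varphi,-z)$, gives $\delta\pm Y\succeq0$ with $\delta=Cj^{-2}$. The identity
$$2\delta(\delta^2-Y^2)=(\delta-Y)^2(\delta+Y)+(\delta+Y)^2(\delta-Y)$$
then gives

$$Y^2\preceq\delta^2.\tag{IV.3}$$

Let $\tilde w(u)=W(u,q(u))$, so that $|\tilde w-w|\leq\Lambda j^{-3}$ on $I$. By (IV.3) and Lemma II.3 with $X=(u,z,q(u))$,
$$(W-\tilde w)^2=Y^2B(u,z,q)^2\preceq\delta^2\Lambda^2 .$$
On $I$ we have $|w|\leq1/2$ and $|w-Nv|\leq\Lambda v^2$. Using $(G+G')^2\preceq2G^2+2G'^2$, we obtain

$$W^2\preceq1,\qquad(W-Nv)^2\preceq4\Lambda^2v^4+C\Lambda^2j^{-4}.\tag{IV.4}$$

*Step 2: averaging in the coordinate $W$.* Put $Z=z-\operatorname{par}^-_{u^*}(u)$ and $\psi(v)=(\varphi-\operatorname{par}^-_{u^*})(u^*+v)$. Fix $\chi_1>0$ with $\psi''(0)-\theta/2\leq\chi_1<\psi''(0)$. The lower cut at $u^*+s$ is

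$$Z-\psi'(s)v+\big(s\psi'(s)-\psi(s)\big).$$

For small $s$, the bracket is at most $\psi'(s)^2/(2\chi_1)$. Write $\psi'(s)=\chi_1t$. It follows that, for all small $t$,
$$Z-\tfrac12\chi_1v^2+\tfrac12\chi_1(t-v)^2$$
is a lower cut plus a nonnegative constant.

Take $t=a/N$ with $|a|\leq1$, which is allowed because $N\to\infty$. Set

$$A:=\frac{N^2}{\chi_1}\Big(Z-\frac{\chi_1}2v^2\Big)+(W-Nv)^2 .$$

Since $(W-a)^2+(W-Nv)^2-\frac12(a-Nv)^2$ is a square,

$$A+(W-a)^2\in\mathcal C^-_{CD}\qquad\text{for all }a\in[-1,1].$$

These polynomials are the lower cuts of the zero function on $[-1,1]$, with $\gamma=2$, evaluated at $(u,z)=(W,A)$.

Let $j'=\lfloor j/D\rfloor$. We have $1-W^2\succeq0$ by (IV.4). We also have $j'^2-A^2\succeq0$ by Lemma II.3, because $\|A\|\leq C\Lambda^2\leq j'$. Apply Lemma IV.1 to the zero function, with $q=0$ and with both $j$ and $M$ replaced by $j'$. Substitute $(W,A)$ in the resulting identity. Its multipliers acquire degree $O(j'D)=O(j)$, so
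$$A+CD^2j^{-2}\succeq0 .$$

Multiply by $\chi_1/N^2\leq CD^{-4}$ and use (IV.4). This gives $Z-\frac12\chi_1v^2+C\Lambda^2v^4+C\varepsilon\succeq0$.

Now $Z-Y$ is a polynomial in $u$ within $j^{-3}$ of $\psi(v)$, and $\psi(v)-\frac12\chi_1v^2\leq\frac12\theta v^2+Cv^4$ on $I$. Therefore

$$Y\succeq-\tfrac12\theta v^2-C\Lambda^2v^4-C\varepsilon.\tag{IV.5}$$

*Step 3: gluing.* We use (IV.5) near $u^*$ and (IV.3) elsewhere. The square $\sigma=(1-v^2/(\beta-\alpha)^2)^{2j}$ satisfies, on $I$,
$$0\leq\sigma\leq1,\qquad\sigma v^2\leq C/j,\qquad(1-\sigma)^2\leq Cjv^2 .$$
Completing a square and using (IV.3),

$$(1-\sigma)Y\succeq-\frac{\varepsilon}{\delta^2}Y^2-\frac{\delta^2}{4\varepsilon}(1-\sigma)^2\succeq-\varepsilon-\frac{CD^2}{j}v^2 .$$

Adding $\sigma$ times (IV.5), we find

$$Y\succeq-\Big(\frac\theta2+\frac{C\Lambda^2+CD^2}j\Big)v^2-C\varepsilon\succeq-\theta v^2-C\varepsilon .$$

Since $q-\theta v^2\geq q_0-j^{-3}$ on $I$, this proves (IV.2). ∎

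## V. LOWER BOUNDS

We now assume $\kappa<\chi$, with the original functions $\gamma^\pm$. Choose $\xi\in\mathcal T$ attaining $\kappa$. Intersect the zero set of the active constraints with the affine space through $x^*$ spanned by $\xi$ and their gradients. By the implicit function theorem, this gives an analytic and algebraic arc $x(t)$ with

$$x(0)=x^*,\qquad u(x(t))=u^*+t,\qquad f(x(t))=f^*+\tfrac12\kappa t^2+O(t^3).$$

Fix $\kappa<\kappa'<\chi'<\chi$ and put $\theta_1=(\kappa'-\kappa)/4$. For any sufficiently small fixed $r>0$, the map $x(t)$ is holomorphic on $|t|<3r$, and on $[-r,r]$ we have

$$x(t)\in K,\qquad|\varphi(u^*+t)|+\theta_1t^2<M,\qquad f(x(t))+\theta_1t^2\leq f^*+\tfrac12\kappa't^2.\tag{V.1}$$

We call $y$ a *branch of degree $m$* if it is holomorphic on $|t|<3r$, real on the real axis, and satisfies a nontrivial polynomial equation $P(t,y)=0$ of degree at most $m$.

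### A. Bernstein Inequalities on Algebraic Arcs

Let $g\not\equiv0$ be holomorphic on $|t|<3r$. Substitute $t=r(\zeta+\zeta^{-1})/2$, so that $t=r\cos\vartheta$ when $\zeta=e^{i\vartheta}$. Define

$$\mathfrak d(g):=\log\max_{1/3\leq|\zeta|\leq3}|g|-\frac1{2\pi}\int_0^{2\pi}\log|g(r\cos\vartheta)|\,d\vartheta .$$

Clearly $\mathfrak d(g_1g_2)\leq\mathfrak d(g_1)+\mathfrak d(g_2)$. A linear function of $t$ has $\mathfrak d\leq\log6$, so a polynomial of degree $n$ has $\mathfrak d\leq n\log 6$. Below, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to the measure $d\vartheta/2\pi$.

**Lemma V.1.** *If $\mathfrak d(g)\leq n$ with $n\geq1$, then*
$$\|\partial_\vartheta g\|_1\leq Cn\|g\|_1,\qquad\|\partial_\vartheta g\|_\infty\leq Cn\|g\|_\infty,\qquad\|g\|_\infty\leq Cn\|g\|_1 .$$

*Proof.* Take either norm on the circle $|\zeta|=e^\tau$. By the Hardy and Hadamard convexity theorems, its logarithm is convex in $\tau$. By Jensen's inequality, its value at $\tau=\pm\log3$ is at most $e^n$ times its value at $\tau=0$. So it grows by a factor at most $e$ for $|\tau|\leq1/n$. Cauchy's formula on circles of radius $1/n$ in the variable $\vartheta$ gives the first two inequalities. The third follows from the first. ∎

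**Lemma V.2.** *Let $y$ be a branch of degree $m$ and $G$ a polynomial of degree at most $k$. If $g(t)=G(t,x(t),y(t))$ is not identically zero, then $\mathfrak d(g)\leq Ckm$, with $C$ independent of $y$.*

*Proof.* Let $X$ be the compact Riemann surface of the field $\mathbb C(t,x(t),y(t))$. It contains the disc $|t|<3r$. This field has degree at most $C$ over $\mathbb C(t,y)$ and at most $m$ over $\mathbb C(t,x)$. So each coordinate has at most $Cm$ poles, and none lies in the disc. If $n_P$ is the largest pole order of a coordinate at $P\in X$, then $m':=\sum n_P\leq Cm$.

Let $U=\sum n_P\mathcal G(\cdot,P)$, where $\mathcal G$ is the Green function of $X\setminus[-r,r]$. On the annulus $1<|\zeta|<5$, the function $U$ is positive and harmonic. It vanishes on $|\zeta|=1$ and has flux $2\pi m'$. Its mean on $|\zeta|=3$ is therefore $m'\log3$, and Harnack's inequality gives $U\leq Cm$ on that circle.

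Normalize the maximum in $\mathfrak d(g)$ to be $1$. It is attained at a point $t_0$ with $|\zeta|=3$. The function $\log|g|-kU$ is subharmonic on $X\setminus[-r,r]$. If $\varpi$ denotes harmonic measure at $t_0$, it follows that

$$-Ckm\leq\int_{[-r,r]}\log|g|\,d\varpi .$$

Comparison with the annulus gives $\varpi\geq c\,d\vartheta$. Since $\log|g|\leq0$ on $[-r,r]$, the lemma follows. ∎

### B. A Measure That the Cuts Cannot Exclude

**Proposition V.3.** *There are $c>0$ and $n_0$ with the following property. Let $y$ be a branch of degree $m$, and let $n=km\geq n_0$.*

*(a) If $-n^{-5}\leq y(t)-\varphi(u^*+t)\leq\theta_1t^2+n^{-5}$ on $[-r,r]$, then $\Delta_k^-\geq cn^{-2}$.*

*(b) If $|y(t)-\varphi(u^*+t)|\leq n^{-5}$ on $[-r,r]$, then $\Delta_k^\pm\geq cn^{-2}$.*

*Both statements hold for Schmüdgen's relaxations.*

*Proof.* Let $s=\varrho/n$. We first take $\varrho>0$ small, and then $n$ large. The constants below do not depend on $\varrho$, $n$ or $y$. We restrict all polynomials in $(x,z)$ to the arc

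$$x=x(t),\qquad z=y(t)-\frac{\chi's^2}2\cdot\frac{r^2-t^2}{r^2-s^2}.$$

The basic generators are nonnegative on this arc for $|t|\leq r$. By Lemma V.2, a polynomial of degree at most $2k$ restricts either to zero or to a function with $\mathfrak d\leq Cn$.

Write $J=J_n(t/r)$, and define

$$\langle G\rangle=\frac1{2\pi}\int_0^{2\pi}(GJ)(r\cos\vartheta)\,d\vartheta,\qquad L(G)=G(s)+G(-s)+\varrho^{5/2}\langle G\rangle .$$

By (II.2), $\langle1\rangle\leq C$ and $\langle t^2\rangle\leq Cn^{-2}$. Hence $2\leq L(1)\leq3$, and (V.1) gives

$$L(p+z-f^*)\leq-(\chi'-\kappa')s^2+2n^{-5}+C\varrho^{5/2}n^{-2}\leq-c\varrho^2n^{-2}.$$

It thus suffices to show that $L(T)\geq0$ whenever $T$ has degree at most $2k$ and is a product of an SOS, basic generators and permitted cuts. We may assume that $T\not\equiv0$ on the arc.

*Step 1: the integral.* By (II.1), a permitted cut $G$ at the control point $u^*+t_a$ satisfies

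$$G(t)\geq c(t-t_a)^2-Cs^2\sin^2\vartheta-n^{-5}.\tag{V.2}$$

Let $r\cos\vartheta_a$ be the point of $[-r,r]$ nearest to $t_a$. For $\vartheta,\vartheta_a\in[0,\pi]$,
$$|\cos\vartheta-\cos\vartheta_a|\geq c\,|\vartheta-\vartheta_a|\,(\sin\vartheta+|\vartheta-\vartheta_a|).$$
If $|\vartheta-\vartheta_a|\geq\sqrt\varrho/n$, the first term of (V.2) is therefore at least $c(\varrho n^{-2}\sin^2\vartheta+\varrho^2n^{-4})$. This makes $G$ positive.

On a connected component of $\{\vartheta:T<0\}$, no factor of $T$ vanishes, so some cut is negative throughout. The component thus has length at most $4\sqrt\varrho/n$, and $TJ$ vanishes at its ends. Summing over the components and using Lemma V.1,

$$\langle\max(-T,0)\rangle\leq\frac{4\sqrt\varrho}n\|\partial_\vartheta(TJ)\|_1\leq C\sqrt\varrho\,\langle|T|\rangle .$$

For small $\varrho$, we conclude that

$$\langle T\rangle\geq\tfrac12\langle|T|\rangle.\tag{V.3}$$

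*Step 2: the two atoms.* If $T(\pm s)\geq0$, we are done. Suppose that $T(s)<0$, the other case being symmetric. Then $T=FG$, where $G$ is a cut with $G(s)<0$, and $F(s)>0$.

In case (b) the upper cuts are positive at $\pm s$, so $G$ is a lower cut. By (V.2) we have $|t_a|\leq Cs$, and hence $G(-s)\leq Cs^2$. The nonnegative function $(\varphi-\operatorname{par}^-_a)(u^*+t)$ has second derivative $\chi+o(1)$ on $[-s,s]$. Therefore

$$G(s)+G(-s)\geq(\chi-\chi'-o(1))s^2-2n^{-5}\geq0 .$$

In particular $0<G(-s)\leq Cs^2$, and

$$\begin{aligned}T(s)+T(-s)&=F(s)\big(G(s)+G(-s)\big)+\big(F(-s)-F(s)\big)G(-s)\\&\geq-Cs^2|F(s)-F(-s)|.\end{aligned}\tag{V.4}$$

Apply Lemma V.1 to $g=FJ$. Since $\|g\|_\infty\leq Cn\|g\|_1$, there is a constant $b>0$ such that the set $|t|\leq b/n$ carries at most half of $\|g\|_1$. Outside this set, (V.2) gives $G\geq cn^{-2}$ when $\varrho$ is small. Hence $\|g\|_1\leq Cn^2\langle|T|\rangle$.

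On $[-s,s]$ we have $J\geq cn$, $|J'|\leq Cn^2$, $|g|\leq Cn\|g\|_1$ and $|g'|\leq Cn^2\|g\|_1$. So $|F'|\leq Cn\|g\|_1\leq Cn^3\langle|T|\rangle$ there. Combining this with (V.3) and (V.4),

$$L(T)\geq\big(\tfrac12\varrho^{5/2}-C\varrho^3\big)\langle|T|\rangle\geq0 .\qquad∎$$

This proves three of the lower bounds in Theorem III.1, with $r$ sufficiently small:

- For statement 1, take for $y$ the quadratic Taylor polynomial of $\varphi(u^*+t)$ plus $\theta_1t^2/2$.
- For statement 2, take $y(t)=\varphi(u^*+t)$.
- For statement 4, take the Taylor polynomial of degree $\lceil C\log k\rceil$.

Statement 3 requires branches of much smaller degree.

### C. Algebraic Approximation of the Exponential

**Lemma V.4.** *For every large integer $m$ there is an odd holomorphic function $\tau_m$ on $|\zeta|<1$, real on the real axis, such that $|\tau_m|\leq m^{-m^2}$ and $e^{\zeta+\tau_m(\zeta)}$ is algebraic of degree at most $Cm$.*

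*Proof.* Let $l=bm$, where $b$ is a large absolute integer constant. Put

$$P(s)=\prod_{\nu=1}^m\Big(1-\frac{s^2}{(\nu-1/2)^2}\Big),\qquad\Phi(\zeta,\tau)=\sum_{P(a)=0}e^{a\tau}\operatorname*{Res}_{s=a}\frac{e^{\zeta s}}{P(s)^l}.$$

The residue at $a$ is $e^{a\zeta}$ times a polynomial in $\zeta$ of degree $l-1$. So $e^{(m-1/2)(\zeta+\tau)}\Phi$ is a nonzero polynomial in $(\zeta,e^{\zeta+\tau})$ of degree at most $l+2m$. We look for a small root $\tau$ of $\Phi$.

For an integer $j$, let $S_j(\zeta)$ be the sum of the residues of $e^{\zeta s}P(s)^{-l}$ at the poles $a<j$. Summation by parts gives

$$\Phi=e^{(m-1/2)\tau}S_m-2\sinh(\tau/2)\sum_{|j|<m}e^{j\tau}S_j.\tag{V.5}$$

Let $|\zeta|,|\tau|\leq1$. The term $S_m$ is a constant multiple of a divided difference of $e^{\zeta s}$ of order $2ml-1$. Hence

$$|S_m|\leq\frac{(m!)^{2l}e^m}{(2ml-1)!}\leq m^{-2m^2}.\tag{V.6}$$

For integers $|j|\leq m$,
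$$|P(j)|=\prod_{\nu=1}^{|j|}\frac{m+\nu-1/2}{m-\nu+1/2}\geq e^{j^2/m}.$$
For $|j|<m$ and real $\eta$, the two roots $j\pm\frac12$ give $|P(j+i\eta)|\geq|P(j)|(1+4\eta^2)$. Also, $|P|\geq e$ on the boundary of the square $|\operatorname{Re}s|,|\operatorname{Im}s|\leq m$. Integrating around the part of this square to the left of $\operatorname{Re}s=j$, we obtain

$$S_j=\frac1{2\pi}\int_{-1}^1\frac{e^{\zeta(j+i\eta)}}{P(j+i\eta)^l}\,d\eta+O(me^{2m-l})\qquad(|j|<m).$$

For $j\neq0$, the integral has modulus at most $Ce^{|j|-bj^2}/\sqrt l$. For $j=0$, we have $1\leq P(i\eta)\leq\cosh\pi\eta$ and $\operatorname{Re}e^{i\zeta\eta}\geq e^{-1}\cos1$. So that integral has real part at least $c/\sqrt l$. These constants are absolute. For $b$ large, the term $j=0$ therefore dominates:

$$\Big|\sum_{|j|<m}e^{j\tau}S_j(\zeta)\Big|\geq\frac c{\sqrt l}.\tag{V.7}$$

By (V.5)–(V.7) and Rouché's theorem, $\Phi(\zeta,\cdot)$ has exactly one zero $\tau_m(\zeta)$ in $|\tau|<m^{-m^2}$. This zero is simple, so it is holomorphic in $\zeta$. Finally, $\Phi$ is real for real arguments and $\Phi(-\zeta,-\tau)=-\Phi(\zeta,\tau)$. By uniqueness, $\tau_m$ is real on the real axis and odd. ∎

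*End of the proof of Theorem III.1.* The map $\zeta\mapsto\zeta+\tau_m(\zeta)$ has an inverse $\iota_m$ on $|\zeta|<1/2$. This inverse is within $m^{-m^2}$ of the identity, and it preserves the real and imaginary axes. With $u=u^*+t$, take for $\exp$, $\log$ and $\arctan$ respectively

$$y=e^{u+\tau_m(t)},\qquad y=\log u^*+\iota_m\Big(\log\frac u{u^*}\Big),$$

$$y=\arctan u^*+\frac1{2i}\,\iota_m\Big(\log\frac{(1+iu)(1-iu^*)}{(1-iu)(1+iu^*)}\Big).$$

For a small $r$ independent of $m$, each of these is a branch of degree $Cm$ within $Cm^{-m^2}$ of $\varphi(u^*+t)$. The accuracy required by Proposition V.3(b) is reached for some $m$ with $m^2\asymp\log k/\log\log k$. Hence

$$\Delta_k^\pm\geq\frac c{(km)^2}\geq\frac{c\,\log\log k}{k^2\log k}.$$

Together with Proposition IV.3, this proves statement 3. ∎

## VI. CONCLUSION

When the parabolas lose more curvature than the problem has, no number of cuts on a single lifting variable can replace a growing relaxation order. With lower cuts, $O(k)$ equally spaced control points are already optimal at order $k$, up to a constant factor in the gap. Upper cuts divide the gap by a factor of order $\log k/\log\log k$ for $\arctan$, $\exp$ and $\log$, and by a bounded factor for algebraic functions. This gain is asymptotic, and we claim no speed-up at the orders used in practice.

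We have not treated the threshold case $\kappa=\chi$, nor objectives with several transcendental functions. It also remains open whether $k^2\Delta_k^\pm\to0$ for every transcendental analytic $\varphi$.

## REFERENCES

[1] X. Allamigeon, S. Gaubert, V. Magron, B. Werner, "Certification of inequalities involving transcendental functions: combining SDP and max-plus approximation," *Proc. ECC*, 2013, arXiv:1307.7002.

[2] X. Allamigeon, S. Gaubert, V. Magron, B. Werner, "Certification of real inequalities: templates and sums of squares," *Math. Program.* 151, 2015.

[3] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.* 11, 2001.

[4] S. Gaubert, W. McEneaney, Z. Qu, "Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms," *Proc. CDC-ECC*, 2011.

[5] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy," *Math. Program.* 146, 2014.

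[6] D. Henrion, A. Le Franc, V. Magron, "Slow convergence of the moment-SOS hierarchy for an elementary polynomial optimization problem," arXiv:2403.08329.

[7] G. Stengle, "Complexity estimates for the Schmüdgen Positivstellensatz," *J. Complexity* 12, 1996.

[8] D. Henrion, "Solving Stengle's example in rational arithmetic: exact values of the moment-SOS relaxations," arXiv:2512.19141.

[9] A. Taveira Blomenhofer et al., "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638.

[10] Y. Zhao, T. Gan, "Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares," arXiv:2610.26976.

[11] P. P. Korovkin, *Linear Operators and Approximation Theory*, Hindustan Publishing, 1960.

[12] M. Laurent, L. Slot, "An effective version of Schmüdgen's Positivstellensatz for the hypercube," *Optim. Lett.* 17, 2023.

[13] F. Bach, "Sum-of-squares relaxations for polynomial min-max problems over simple sets," arXiv:2306.14607.

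[14] L. Bos, N. Levenberg, P. Milman, B. A. Taylor, "Tangential Markov inequalities characterize algebraic submanifolds of $\mathbb R^N$," *Indiana Univ. Math. J.* 44, 1995.

[15] N. Roytwarf, Y. Yomdin, "Bernstein classes," *Ann. Inst. Fourier* 47, 1997.

[16] L. Bos, A. Brudnyi, N. Levenberg, "On polynomial inequalities on exponential curves in $\mathbb C^n$," *Constr. Approx.* 31, 2010.

[17] D. Coman, E. A. Poletsky, "Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$," *Proc. Amer. Math. Soc.* 131, 2003.

[18] K. Mahler, "Zur Approximation der Exponentialfunktion und des Logarithmus," *J. reine angew. Math.* 166, 1932.

[19] J. B. Lasserre, M. Putinar, "Positivity and optimization for semi-algebraic functions," *SIAM J. Optim.* 20, 2010.
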